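# Which blocks should be orthogonalized? Optimal block shrinkage for prediction out-of-sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Leeb and Senitschnig (2018) fit a regression with two blocks of random regressors by orthogonalizing the second block against the first and then shrinking each block. We ask whether this asymmetric strategy is the right one. We let the blocks carry any partial order, which records what is known about their conditional independence; the covariance matrix is otherwise unknown. For Gaussian data with block sizes proportional to sample size, we show that the minimax prediction error for given signal strengths, taken over all predictors, is asymptotically the harmonic mean of the eigenvalues of a weighted sum of hat matrices. An explicit estimator attains this value without knowing the signal strengths, even if the blocks together contain more regressors than there are observations. Sequential orthogonalization, with modified shrinkage factors, is optimal when the covariance matrix is unrestricted. For independent blocks it is suboptimal in either order, by a factor that can be arbitrarily large. Generalized cross-validation estimates the conditional prediction error of the new estimator whether or not the order is correctly specified. This permits selection among exponentially many block structures. The resulting prediction intervals are asymptotically valid and, under a correctly specified order, asymptotically of minimax length among all valid prediction sets.

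**Keywords:** block shrinkage, minimax prediction, random design, lattice conditional independence

**AMS subject classifications:** 62J07, 62C20, 62M20

## 1 Introduction

Suppose that the regressors of a linear model come in a few large blocks, and that each block is to be shrunk by its own amount. Even independent blocks are far from orthogonal in the sample when their dimensions are comparable to sample size, so one has to decide how to treat their overlap. Leeb and Senitschnig (2018) orthogonalize the second block against the first and apply James–Stein-type shrinkage to the two pieces. They show how to estimate the resulting prediction error and how to use the estimate for model selection and prediction intervals. They mention that other ways of shrinking are possible, but do not compare them. Here we determine the best way. Our benchmark includes all predictors, linear or not, and the answer depends on which blocks are known to be conditionally independent.

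For a single block with unknown covariance matrix, Dicker (2013) shows that a James–Stein estimator is asymptotically optimal among linearly equivariant estimators. With known covariance matrix, ridge regression is asymptotically minimax (Dicker, 2016). Without a bound on the signal, least squares is minimax (Mourtada, 2022). For several blocks, Goldenshluger and Tsybakov (2001) prove sharp minimaxity of blockwise Stein rules over ellipsoids, in a regime where the excess risk vanishes. In the proportional regime, Ignatiadis and Lolas (2020) find the best group-wise ridge penalties in a random effects model, and Chen, Jiang and Zhang (2026) compute the limiting risk of weighted averages of nested least-squares fits. These two papers work within a given family of estimators. We know of no sharp lower bound over all predictors for several blocks of proportional size with unknown covariance matrices.

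We use several ideas from elsewhere. Our covariance structures are the lattice conditional independence models of Andersson and Perlman (1993). For independent blocks, our estimator rescales the posterior mean under the block $g$-prior of Som, Hans and MacEachern (2014), whose analysis assumes orthogonality in the sample. The passage from leave-one-out residuals to generalized cross-validation (GCV) by rotation goes back to Golub, Heath and Wahba (1979). Bellec et al. (2023) correct GCV for ensembles; here the correction is made to the estimator instead. In the lower bound, we reduce the problem by a triangular group and then choose a prior that restores full symmetry, as Giri and Kiefer (1964) did for a testing problem. We also use the chain rule for relative entropy as in Yang and Barron (1999). The step from risk estimation to selection and intervals follows Leeb (2009).

Section 2 introduces the estimator and its risk estimate. Section 3 contains the optimality results and answers the question in the title. Sections 4 and 5 treat model selection and prediction intervals. All proofs are in the appendix.

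## 2 Framework

The data-generating process is
$$y=\sum_{i\ge1}x_i\beta_i+u. \tag{1}$$
Here $(y,x)$ is centered and jointly Gaussian, the series converges in squared mean, and $u$ is independent of $x$ with variance $\sigma^2>0$. Every finite subvector of $x$ has a nonsingular covariance matrix. The training sample $(Y,X)$ consists of $n$ independent copies of $(y,x)$, and $(y^{(0)},x^{(0)})$ is a further independent copy.

For a set $A$ of fewer than $n$ regressors, let $P_A$ be the hat matrix of $X_A$, and let $M_A=I_n-P_A$. Let $X_A^+f$ be the sequence of least-squares coefficients of $f\in\mathbb R^n$ on $X_A$, with zeros outside $A$. We set $P_\emptyset=0$ and $X^+_\emptyset=0$, and we write
$$\sigma^2(A)=\operatorname{Var}(y\mid x_A),\qquad \hat\sigma^2(A)=\frac{Y'M_AY}{n-|A|}.$$

A *candidate model* $m$ consists of disjoint nonempty blocks $m_1,\dots,m_J$ of regressors and a strict partial order $\prec$ on $\{1,\dots,J\}$. The blocks are numbered so that $i\prec j$ implies $i<j$, and $m$ also denotes their union. Put
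$$A_j=\bigcup_{i\prec j}m_i,\qquad B_j=A_j\cup m_j,\qquad k_j=|m_j|,\qquad \ell_j=|A_j|.$$
Block $j$ will be orthogonalized against $A_j$. We assume that $\ell_j+k_j<n$ for each $j$, but $|m|$ may exceed $n$.

A process (1) is *compatible* with $m$ if the innovations $\xi_j=x_{m_j}-\mathbb E[x_{m_j}\mid x_{A_j}]$, $1\le j\le J$, are independent. For example:

- For a *chain* $1\prec\dots\prec J$, every process is compatible.
- For *parallel* blocks, where no two blocks are comparable, compatibility means that the blocks are independent.
- For the order given by $1\prec2$ and $1\prec3$, it means that blocks 2 and 3 are independent given block 1.

The *signal profile* $\mu=\mu(m)$ of a process is defined by $\mu_0=\operatorname{Var}(y\mid x_m)$ and $\mu_j=\sigma^2(A_j)-\sigma^2(B_j)$ for $1\le j\le J$. Under compatibility, $\sum_{j=0}^J\mu_j=\operatorname{Var}(y)$.

For $v\in(0,\infty)\times[0,\infty)^J$, let $g_j=v_j(n-\ell_j)/k_j$ and
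$$K_n(v)=v_0I_n+\sum_{j=1}^J\big[v_jP_{A_j}+g_j(P_{B_j}-P_{A_j})\big]=v_0I_n+\sum_{A\in\mathcal A}c_AP_A. \tag{2}$$
Here $\mathcal A$ is the list $A_1,B_1,\dots,A_J,B_J$, repetitions included, with $c_{B_j}=g_j$ and $c_{A_j}=v_j-g_j$. Under compatibility, $K_n(\mu)$ is the conditional second moment of $Y$ given these hat matrices (Lemma A.3). With $K=K_n(v)$, define
$$\hat\beta(m,v)=\sum_{A\in\mathcal A}c_A\,\frac{\operatorname{tr}(M_AK^{-1})}{\operatorname{tr}K^{-1}}\,X_A^+K^{-1}Y,\qquad \hat\rho^2(m,v)=\frac{n\,\|K^{-1}Y\|^2}{(\operatorname{tr}K^{-1})^2}. \tag{3}$$
The second quantity is the GCV criterion of the smoother $I_n-v_0K^{-1}$. The trace ratios in the first arise because the hat matrices change when the future observation is added (Lemma A.1).

Fix a number $d\ge2$. Throughout, $C$ denotes a positive constant that depends only on $d$ and may change from line to line. We call $m$ *regular* if
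$$J\le d,\qquad k_j\ge n/d,\qquad n-\ell_j-k_j\ge n/d\qquad(1\le j\le J).$$
We call the pair $(m,v)$ regular if, in addition, $\sum_{j=0}^Jv_j\le dv_0$. The profile is estimated by
$$\hat\mu_j=\big(\hat\sigma^2(A_j)-\hat\sigma^2(B_j)\big)_+,\qquad \hat\mu_0=\max\Big\{\hat\sigma^2(\emptyset)-\sum_{j=1}^J\hat\mu_j,\ \frac{\hat\sigma^2(\emptyset)}{d}\Big\}. \tag{4}$$
Our predictor is $\hat y^{(0)}(m)=x^{(0)\prime}\hat\beta(m,\hat\mu)$. Its conditional mean-squared prediction error and the estimate of that error are
$$\rho^2(m)=\mathbb E\big[(y^{(0)}-\hat y^{(0)}(m))^2\mid Y,X\big],\qquad \hat\rho^2(m)=\hat\rho^2(m,\hat\mu).$$

**Theorem 1.** *For every regular $m$, every process (1) and every $\varepsilon\in(0,1]$,*
$$\mathbb P\Big(\Big|\log\frac{\hat\rho^2(m)}{\rho^2(m)}\Big|\ge\varepsilon\Big)\le C\exp(-n\varepsilon^2/C).$$

The theorem requires neither compatibility nor a bound on the signal-to-noise ratio. A wrongly specified order may give a poor predictor, but the performance of that predictor is still assessed correctly.

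## 3 Optimal shrinkage

Let $\mathcal P(m,v)$ be the class of processes that are compatible with $m$ and satisfy $\mu_0=v_0$ and $\mu_j\le v_j$ for $1\le j\le J$. The minimax prediction error is
$$\mathcal R_n(m,v)=\inf_{\tilde y}\ \sup_{\mathcal P(m,v)}\mathbb E(y^{(0)}-\tilde y)^2,$$
where $\tilde y$ ranges over all measurable functions of $(Y,X,x^{(0)})$. Define
$$R_n(m,v)=\frac{n}{\mathbb E\operatorname{tr}K_n(v)^{-1}}. \tag{5}$$
The expectation is the same under every compatible process, so it can be computed with independent standard normal regressors.

**Theorem 2.** *For every $m$, every $v$ and every integer $r\ge1$,*
$$\bigg(1-2\sqrt{\frac{J\log(20(n+r))}{r}}\bigg)R_{n+r}(m,v)\ \le\ \mathcal R_n(m,v)\ \le\ \mathbb E\,\frac1{(K_{n+1}(v)^{-1})_{11}}. \tag{6}$$
*If $(m,v)$ is regular, then*
$$\Big|\frac{\mathcal R_n(m,v)}{R_n(m,v)}-1\Big|\le C\Big(\frac{\log n}{n}\Big)^{1/3}. \tag{7}$$

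The upper bound in (6) comes from a predictor that knows $v$ and is nonlinear in $x^{(0)}$. The next result shows that neither feature is needed.

**Theorem 3.** *Let $m$ be regular, and let the process be compatible with $m$ and satisfy $\operatorname{Var}(y)/\mu_0\le d$. Then, for $\varepsilon\in(0,1]$,*
$$\mathbb P\Big(\Big|\log\frac{\rho^2(m)}{R_n(m,\mu)}\Big|\ge\varepsilon\Big)\le C\exp(-n\varepsilon^2/C).$$
*Moreover, $|\mathbb E\rho^2(m)/R_n(m,\mu)-1|\le Cn^{-1/2}$ if $n\ge8d$.*

By (2), $R_n(m,v)$ is nondecreasing in each $v_j$. Hence $\hat y^{(0)}(m)$ is asymptotically minimax over all regular classes $\mathcal P(m,v)$ simultaneously. We now make the risk explicit for the two extreme orders and compare them.

**Proposition 4.**

*(i) Let $m$ be a chain. Put $\lambda_j=v_0+g_j+\sum_{i>j}v_i$ for $j\le J$, $\lambda_{J+1}=v_0$ and $k_{J+1}=n-|m|$. Then*
$$\frac1{R_n(m,v)}=\frac1n\sum_{j=1}^{J+1}\frac{k_j}{\lambda_j},\qquad \hat\beta(m,v)=\sum_{j=1}^J(1-a_j)(X^+_{B_j}-X^+_{A_j})Y,$$
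*where*
$$a_j=\frac{R_n(m,v)}{n}\sum_{i=1}^{J+1}\frac{k_i}{\lambda_{\min(i,j)}}.$$

*(ii) Let the blocks be parallel, let $J$ and $v$ be fixed, and let $k_j/n\to t_j\in(0,1)$. Then $R_n(m,v)$ converges to the unique positive solution of*
$$R=v_0+\frac12\sum_{j=1}^J\Big(R+\frac{v_j}{t_j}-\sqrt{\Big(R+\frac{v_j}{t_j}\Big)^2-4v_jR}\,\Big). \tag{8}$$

*(iii) Let $m^{\to}$ and $m^{\parallel}$ consist of the same two blocks, arranged as a chain and in parallel, respectively. If $(m^\to,v)$ is regular, then*
$$R_n(m^\to,v)-R_n(m^\parallel,v)\ge\frac{v_2^2}{Cv_0}.$$

For $v=\mu$, the $\lambda_j$ in (i) are the expected mean squares of the sequential analysis of variance, the residual included. The optimal risk is their harmonic mean, weighted by degrees of freedom. For $J=1$ it agrees asymptotically with the equivariant optimum of Dicker (2013).

For $J=2$, the estimator in (i) has exactly the form used by Leeb and Senitschnig. Thus their orthogonalization is optimal over the classes $\mathcal P(m^\to,v)$, in which the covariance matrix is unrestricted. Their shrinkage factors estimate $\min\{1,c_j\mu_0/\lambda_j\}$ for tuning constants $c_j$, whereas the optimal factors are
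$$a_1=\frac{R_n}{\lambda_1},\qquad a_2=\frac{k_1}n\,a_1+\Big(1-\frac{k_1}n\Big)\frac{R_n}{\lambda_2}.$$
The prediction error takes the place of the noise variance, and the second block inherits part of the shrinkage of the first.

For independent blocks the conclusion is different. Consider any sequential estimator whose factors are functions of the three sums of squares of the analysis of variance. Its risk does not change when $x_{m_2}$ is replaced by $\xi_2$. Its maximal risk over $\mathcal P(m^\parallel,v)$ therefore equals its maximal risk over $\mathcal P(m^\to,v)$. By Theorem 2 and part (iii), neither order of orthogonalization is asymptotically minimax when $v_1,v_2>0$.

The loss can be large. Take $v=(1,s,s)$ and let $t_1=t_2\uparrow1/2$. The limiting risks become
$$R(m^\to)=\frac{(1+s)(1+3s)}{1+2s},\qquad R(m^\parallel)=\sqrt{1+4s},$$
and their ratio is unbounded in $s$. For $s=6$, predicting zero has risk $13$, the best sequential estimator has risk about $10.2$, and the parallel estimator has risk $5$.

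## 4 Model selection

Let $\mathcal M_n$ be a finite collection of regular candidate models. They may differ in their regressors, their blocks and their orders. Let $\hat m$ minimize $\hat\rho^2(m)$ over $\mathcal M_n$. Let $R_n^*$ be the minimum of $R_n(m,\mu(m))$ over the compatible $m\in\mathcal M_n$, with $R_n^*=\infty$ if there is none.

**Corollary 5.** *For every process (1) and every $\varepsilon\in(0,1]$, we have*
$$\rho^2(\hat m)\le\exp(\varepsilon)\min_{m\in\mathcal M_n}\rho^2(m),\qquad \Big|\log\frac{\hat\rho^2(\hat m)}{\rho^2(\hat m)}\Big|\le\varepsilon$$
*outside an event of probability at most $C|\mathcal M_n|\exp(-n\varepsilon^2/C)$. If $\operatorname{Var}(y)/\sigma^2\le d$, then $\rho^2(\hat m)$ and $\hat\rho^2(\hat m)$ are both at most $\exp(\varepsilon)R_n^*$ outside the same event.*

So one need not know in advance which blocks are independent. If $\log|\mathcal M_n|=o(n)$, the selected predictor does asymptotically at least as well as the minimax value of the best compatible candidate.

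## 5 Statistical inference

Fix $\alpha\in(0,1)$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $q=\Phi^{-1}(1-\alpha/2)$. Consider the prediction interval
$$\mathcal I:\quad \hat y^{(0)}(\hat m)\pm q\,\hat\rho(\hat m).$$

**Corollary 6.** *Outside the event in Corollary 5,*
$$\big|\mathbb P(y^{(0)}\in\mathcal I\mid Y,X)-(1-\alpha)\big|\le\varepsilon/4.$$
*If $\operatorname{Var}(y)/\sigma^2\le d$, then the length of $\mathcal I$ is at most $2q\exp(\varepsilon/2)\sqrt{R_n^*}$ outside that event.*

Leeb (2009) and Leeb and Senitschnig (2018) compare the lengths of their intervals with those of infeasible intervals centered at the candidate predictors. The next result allows a comparison with every valid prediction set.

**Theorem 7.** *Let $(m,v)$ be regular and let $\gamma\ge0$. Let $\mathcal S=\mathcal S(Y,X,x^{(0)})\subseteq\mathbb R$ be a jointly measurable prediction set with $\mathbb P(y^{(0)}\in\mathcal S)\ge1-\alpha-\gamma$ throughout $\mathcal P(m,v)$. Then its Lebesgue measure $|\mathcal S|$ satisfies*
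$$\sup_{\mathcal P(m,v)}\mathbb E|\mathcal S|\ \ge\ \sqrt{R_n(m,v)}\,\Big(2q-\frac{\gamma+C(\log n/n)^{1/3}}{\varphi(q)}\Big).$$

## 6 Conclusion

A block should be orthogonalized against the blocks that precede it in the conditional independence order. The remaining overlap should be handled symmetrically, through $K_n^{-1}$. The harmonic mean (5) then gives both the minimax prediction error and the minimax length of a prediction set.

The bounds (6) hold for all block sizes allowed in Section 2 and all signal strengths. The results for the fitted estimator require a bounded number of blocks of proportional size, and its optimality requires a bounded signal-to-noise ratio. We have not evaluated the constants $C$, and we do not claim that the rate in (7) is sharp. Gaussianity is used throughout.

## A Technical details for the matrix $K_n$

We fix $m$ and drop it from the notation, and we ignore null sets on which a design matrix loses rank. For matrices, $\|\cdot\|$ is the operator norm. We use the Efron–Stein and Pinsker inequalities, Gaussian and spherical concentration, and the variational formula for relative entropy; see Boucheron, Lugosi and Massart (2013).

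Append the future observation to the sample as row $n+1$, and mark quantities of the enlarged sample by a bar. Let $e$ be the last unit vector of $\mathbb R^{n+1}$. Put $K=K_n(v)$ and $\bar K=v_0I_{n+1}+\sum_Ac_A\bar P_A$, with the same coefficients as in $K$. By the first form of (2), $\bar K\succeq v_0I_{n+1}$. Define
$$\tilde Y=K^{-1}Y,\qquad h_A=X_A(X_A'X_A)^{-1}x_A^{(0)},\qquad \bar\tau_A=e'\bar M_A\bar K^{-1}e,$$
with $h_\emptyset=0$.

**Lemma A.1.** *With $f_A=(-h_A',1)'$, we have*
$$\bar M_A=\operatorname{diag}(M_A,0)+f_Af_A'/\|f_A\|^2, \tag{9}$$
$$e'\bar K^{-1}\bar Y=\bar\tau_\emptyset\,y^{(0)}-\sum_Ac_A\bar\tau_A\,h_A'\tilde Y, \tag{10}$$
$$v_0\,\|\bar K^{-1}\bar Y-(\tilde Y',0)'\|\le|y^{(0)}|+\sum_A|c_A|\,|h_A'\tilde Y|. \tag{11}$$

*Proof.* The column space of $\bar X_A$ has codimension one in $\operatorname{span}(X_A)\times\mathbb R$. The vector $f_A$ lies in the latter space and satisfies $\bar X_A'f_A=0$. This gives (9).

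Write $\bar K^{-1}e=(a',\bar\tau_\emptyset)'$. By (9), the first $n$ entries of $\bar P_A\bar K^{-1}e$ are $P_Aa+\bar\tau_Ah_A$. The first $n$ rows of $\bar K\bar K^{-1}e=e$ therefore read $Ka+\sum_Ac_A\bar\tau_Ah_A=0$, which gives (10).

Finally, (9) implies
$$\bar K(\tilde Y',0)'-\bar Y=-y^{(0)}e+\sum_Ac_A(h_A'\tilde Y)f_A/\|f_A\|^2.$$
Since $\|f_A\|\ge1$, we obtain (11). ∎

Suppose that a random $N\times N$ matrix $H$ satisfies $\|H\|\le1$ and has the same law as $OHO'$ for every orthogonal $O$. Then
$$\|H_{ii}-N^{-1}\operatorname{tr}H\|_{L^4}\le CN^{-1/2}. \tag{12}$$
Indeed, we may replace $H_{ii}$ by $\omega'H\omega$, with $\omega$ uniform on the unit sphere and independent of $H$. This is a 2-Lipschitz function of $\omega$ with mean $N^{-1}\operatorname{tr}H$. For $v_0=1$, the bound applies to $K_N^{-1}$ and to $\bar M_A\bar K^{-1}$, because the law of a centered Gaussian sample is invariant under orthogonal mixing of its rows.

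**Lemma A.2.** *Let $(m,v)$ be regular with $v_0=1$, let the process be compatible, and let $N=n+r$ with $1\le r\le n$. Then $z=(K_N(v)^{-1})_{11}$ satisfies $1/C\le z\le1$, $\mathbb Ez=1/R_N$ and $\operatorname{Var}z\le C/n$. Moreover, $|R_N-R_n|\le Cr/n$.*

*Proof.* Regularity gives $I\preceq K_N\preceq CI$, and exchangeability gives the mean of $z$.

Hold the coefficients $c_A$ fixed. By (9), adding one observation changes $\operatorname{diag}(K,1)$, and hence its inverse, by a matrix of rank at most $2J+1$. It therefore changes $\operatorname{tr}K^{-1}$ by at most $2J+2$. The Efron–Stein inequality yields $\operatorname{Var}(\operatorname{tr}K_N^{-1})\le CN$. Together with (12), this gives the variance bound.

Passing from $n$ to $N$ also changes the coefficients, by at most $Cr/n$. This changes the inverse by at most $Cr/n$ in norm. Hence $|1/R_N-1/R_n|\le Cr/n$, and the last claim follows. ∎

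Let $\mathcal G$ be the set of upper triangular $|m|\times|m|$ matrices with positive diagonal whose $(i,j)$ block vanishes unless $i=j$ or $i\prec j$. Since $\prec$ is transitive, $\mathcal G$ is a group.

Induction on $j$ shows that $x_{B_j}$ spans the same space as the innovations $\xi_i$ with $i=j$ or $i\prec j$. Standardize the innovations by their Cholesky factors. A sample of size $N\ge n$ from a compatible process can then be written as
$$X_m=EU,\qquad Y=\sum_{j=1}^JE_j\eta_j+w. \tag{13}$$
Here $E=(E_1,\dots,E_J)$ has independent standard normal entries, $U\in\mathcal G$, $\|\eta_j\|^2=\mu_j$, and $w\sim N(0,\mu_0I_N)$ is independent of $E$. The hat matrices in (2) do not depend on $U$. Conversely, every such $(U,\eta,\mu_0)$ defines a compatible process, if we take the regressors outside $m$ to be independent standard normal noise.

Let $F_j$ be an orthonormal basis of the range of $P_{A_j}$, chosen as a measurable function of $P_{A_j}$, and put $G_j=F_j'E_j$. Let $M_{A_j}E_j=Q_jT_j$ be the QR decomposition with positive diagonal, and put $Q=(Q_1,\dots,Q_J)$. A *Bartlett matrix* with $\nu$ degrees of freedom is an upper triangular matrix with independent entries, standard normal above the diagonal and $\chi_{\nu-i+1}$ in position $(i,i)$.

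**Lemma A.3.** *In (13), the variables $Q,G_1,T_1,\dots,G_J,T_J,w$ are independent. Each $G_j$ is standard Gaussian, and $T_j$ is a Bartlett matrix with $N-\ell_j$ degrees of freedom. We have $E=QT$ for a random $T\in\mathcal G$, and*
$$Y=\sum_{j=1}^J(F_jG_j\eta_j+Q_jT_j\eta_j)+w. \tag{14}$$
*The hat matrices in (2) are functions of $Q$, and $\mathbb E[YY'\mid P_A,A\in\mathcal A]=K_N(\mu)$.*

*Proof.* We have $E_j=F_jG_j+Q_jT_j$, which gives (14). By induction and transitivity, the range of $P_{A_j}$ is spanned by the $Q_i$ with $i\prec j$. This gives $E=QT$ and $P_{B_j}-P_{A_j}=Q_jQ_j'$.

Given $E_1,\dots,E_{j-1}$, Bartlett's decomposition shows that $G_j$, $T_j$ and $Q_j$ are independent. The first two have the stated laws, and $Q_j$ is a uniform frame in the range of $M_{A_j}$. The conditional law of $Q_j$ involves only the earlier $Q_i$. This proves the independence.

Now replace each $Q_j$ by $Q_jO_j$, with independent Haar orthogonal matrices $O_j$. This changes neither the law of $Q$ nor the hat matrices. Given the original $Q$, the terms in (14) are then independent and centered. Since $\mathbb E\|T_j\eta_j\|^2=(N-\ell_j)\mu_j$, their second moments are $\mu_jP_{A_j}$, $\mu_j(N-\ell_j)k_j^{-1}Q_jQ_j'$ and $\mu_0I_N$. These sum to $K_N(\mu)$. ∎

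## B Proofs of Theorems 1 and 3

We may assume that $\operatorname{Var}(y)=1$. The asserted tail bounds are trivial for $\varepsilon\le Cn^{-1/2}$, so deterministic errors of order $n^{-1/2}$ can be absorbed. All $O$-terms depend only on $d$.

*Step 1: the estimated profile.* Both quantities in (3) are unchanged when $v$ is rescaled. Since $\hat\mu_j\le d\hat\sigma^2(\emptyset)\le d^2\hat\mu_0$, the vector $\hat v=\hat\mu/\hat\mu_0$ lies in $\mathcal V=\{1\}\times[0,d^2]^J$. For $v\in\mathcal V$, we have $|c_A|\le C$ and $I\preceq K\preceq CI$.

Let $v^*\in\mathcal V$ be defined like $\hat v$, with $\sigma^2(A)$ in place of $\hat\sigma^2(A)$ in (4). The map from these variances to $\hat v$ is $C$-Lipschitz on the set where they lie in $[0,2]$ and $\hat\sigma^2(\emptyset)\ge1/2$. Also, $\hat\sigma^2(A)\sim\sigma^2(A)\chi^2_{n-|A|}/(n-|A|)$, with $\sigma^2(A)\le1$ and $n-|A|\ge n/d$. Chi-square tail bounds give
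$$\mathbb P(\|\hat v-v^*\|\ge\varepsilon)\le C\exp(-n\varepsilon^2/C). \tag{15}$$

*Step 2: concentration.* Whitening $(y,x_m)$ gives a standard Gaussian $n\times(|m|+1)$ matrix $Z$ with $Y=Zb$ for a fixed unit vector $b$. Each $X_A$ has the same column space as $Z_A=ZO_A$, for a fixed matrix $O_A$ with orthonormal columns. This does not use compatibility. For $v\in\mathcal V$, put
$$\tau_A=n^{-1}\operatorname{tr}(M_AK^{-1}),\qquad \tau=\tau_\emptyset,\qquad S=n^{-1}\|\tilde Y\|^2.$$
Then $0\le\tau_A\le\tau$, $1/C\le\tau\le1$ and $\hat\rho^2=S/\tau^2$. The conditional prediction error of $\hat\beta(m,v)$ is
$$\rho^2=\Big\|b-\sum_Ac_A\frac{\tau_A}\tau\,O_A(Z_A'Z_A)^{-1}Z_A'K^{-1}Zb\Big\|^2, \tag{16}$$
where empty sets contribute zero.

Let $\Omega$ be the event that $\|Z\|\le C\sqrt n$, that $\|Y\|^2\ge n/2$, and that the smallest singular value of $Z_A$ is at least $\sqrt n/(4d)$ for every nonempty $A\in\mathcal A$. The singular values of a standard Gaussian $n\times k$ matrix lie in $[\sqrt n-\sqrt k-t,\sqrt n+\sqrt k+t]$ with probability at least $1-2\exp(-t^2/2)$ (Davidson and Szarek, 2001, Theorem II.13). Since $|m|\le dn$ and $|A|\le n-n/d$, we get $\mathbb P(\Omega^c)\le C\exp(-n/C)$.

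The functions $\tau$, $S$ and $\tau^2\rho^2$ are built from $(Z/\sqrt n,v)$ by a bounded number of sums, products, normalized traces and inversions. On $\Omega\times\mathcal V$, all factors and all inverses have norm at most $C$. The identity $H_1^{-1}-H_2^{-1}=H_1^{-1}(H_2-H_1)H_2^{-1}$ thus shows that the three functions are bounded by $C$ and are $C$-Lipschitz in $(Z/\sqrt n,v)$ on this set.

Let $f$ be any of them. Extend $f(\cdot,v^*)$ from $\Omega$ to a function of $Z$ that is bounded by $C$ and is $Cn^{-1/2}$-Lipschitz in Frobenius norm. Gaussian concentration and (15) give
$$\mathbb P\big(|f(Z,\hat v)-\mathbb E[f(Z,v^*)1_\Omega]|\ge\varepsilon\big)\le C\exp(-n\varepsilon^2/C). \tag{17}$$

*Step 3: the means.* Take $v=v^*$ and write $\hat y=x^{(0)\prime}\hat\beta(m,v^*)$. By (9), the matrix $\bar M_A\bar K^{-1}-\operatorname{diag}(M_AK^{-1},0)$ has rank and norm at most $C$. Hence (12) gives $\|\bar\tau_A-\tau_A\|_{L^4}\le Cn^{-1/2}$. Given a training sample in $\Omega$, each $h_A'\tilde Y$ is centered normal with variance $\|(Z_A'Z_A)^{-1}Z_A'\tilde Y\|^2\le C$.

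By (3),
$$\tau\,(y^{(0)}-\hat y)=\tau y^{(0)}-\sum_Ac_A\tau_Ah_A'\tilde Y.$$
Comparing with (10) and using Hölder's inequality, we find
$$\big\|1_\Omega\big(\tau(y^{(0)}-\hat y)-e'\bar K^{-1}\bar Y\big)\big\|_{L^2}\le Cn^{-1/2}.$$
Similarly, (11) shows that $1_\Omega(\|\bar K^{-1}\bar Y\|-\|\tilde Y\|)$ has $L^2$-norm at most $C$. Therefore
$$\begin{aligned}\mathbb E[\tau^2\rho^21_\Omega]&=\mathbb E(e'\bar K^{-1}\bar Y)^2+O(n^{-1/2})\\&=\frac{\mathbb E\|\bar K^{-1}\bar Y\|^2}{n+1}+O(n^{-1/2})=\mathbb E[S1_\Omega]+O(n^{-1/2}).\end{aligned} \tag{18}$$
The middle equality uses exchangeability of the $n+1$ rows. Removing and reinserting $1_\Omega$ costs an exponentially small amount, because $\|\bar K^{-1}\bar Y\|^2\le\|\bar Y\|^2\sim\chi^2_{n+1}$.

*Proof of Theorem 1.* We have $\rho^2/\hat\rho^2=\tau^2\rho^2/S$, and $S\ge1/C$ on $\Omega$. The claim follows from (17) and (18). ∎

*Proof of Theorem 3.* Now $\sum_{j=0}^J\mu_j=1$ and $\mu_0\ge1/d$, so $v^*=\mu/\mu_0$. At $v^*$, Lemma A.3 gives $\mathbb ES=\mu_0\mathbb E\tau$. Hence
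$$\frac{\mathbb ES}{(\mathbb E\tau)^2}=\frac{\mu_0}{\mathbb E\tau}=R_n(m,\mu).$$
By (17), the asserted tail bound holds with $\hat\rho^2(m)$ in place of $\rho^2(m)$. Theorem 1 transfers it to $\rho^2(m)$.

For the expectation, (16) gives
$$\rho^2(m)\le C\Big(1+Y'Y\sum_A\operatorname{tr}(Z_A'Z_A)^{-1}\Big).$$
Each trace is a sum of at most $n$ inverse $\chi^2_{n-|A|+1}$ variables, so its $L^4$-norm is at most $C$ when $n\ge8d$. Thus $\|\rho^2(m)\|_{L^2}\le Cn$. On the event $|\log(\rho^2(m)/R_n)|\ge1$, apply the Cauchy–Schwarz inequality. On its complement, integrate the tail bound. ∎

## C Proof of Theorem 2

We construct a prior under which $Y$ is, given the design, close to $N(0,K_N(v))$. A $g$-prior cannot be used directly for this, because a prior in a minimax argument must not depend on the sample. The next lemma provides a substitute.

**Lemma C.1.** *Let $T$ be a $k\times k$ Bartlett matrix with $\nu>k$ degrees of freedom. There is a random vector $\vartheta$, independent of $T$, such that $T\vartheta\sim N(0,I_k)$ and $\|\vartheta\|^2\sim\mathrm{Beta}(k/2,(\nu-k)/2)$.*

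*Proof.* Let $\omega_1,\dots,\omega_k$ be independent of each other and of $T$, with $\omega_i$ distributed as one coordinate of a uniform unit vector in $\mathbb R^{\nu-i+1}$. Then $\omega_iT_{ii}\sim N(0,1)$. Starting from $s_{k+1}=0$, define
$$\vartheta_i=\omega_i\sqrt{1-s_{i+1}},\qquad s_i=s_{i+1}+\vartheta_i^2\qquad(i=k,\dots,1).$$
Condition on $\omega_{i+1},\dots,\omega_k$ and on rows $i+1,\dots,k$ of $T$. This fixes the later coordinates of $T\vartheta$. Moreover,
$$(T\vartheta)_i=\sqrt{1-s_{i+1}}\;\omega_iT_{ii}+\sum_{l>i}T_{il}\vartheta_l$$
is then a sum of two independent centered normals with variances $1-s_{i+1}$ and $s_{i+1}$. Hence $T\vartheta\sim N(0,I_k)$.

Finally, $1-\|\vartheta\|^2=\prod_i(1-\omega_i^2)$ is a product of independent $\mathrm{Beta}((\nu-i)/2,1/2)$ variables, so it has the $\mathrm{Beta}((\nu-k)/2,k/2)$ law. ∎

**Lemma C.2.** *Consider block $j$ at sample size $N\ge n$, with $v_j>0$ and $g_j=v_j(N-\ell_j)/k_j$. There is a random vector $\eta_j$, independent of $(G_j,T_j)$, such that $\|\eta_j\|^2\le v_j$ and*
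$$\mathrm{KL}\big(\mathcal L(G_j\eta_j,T_j\eta_j)\,\big\|\,N(0,v_jI_{\ell_j})\otimes N(0,g_jI_{k_j})\big)\le\log(20N).$$

*Proof.* Drop the index $j$. Take $\vartheta$ from Lemma C.1 with $\nu=N-\ell$, and put $\zeta=g\|\vartheta\|^2/v$. Let $\eta$ have the law of $\sqrt g\,\vartheta$ conditioned on the event $\mathcal E=\{1-1/N\le\zeta\le1\}$.

Write $a=k/2$, $b=(\nu-k)/2$ and $t=a/(a+b)$, so that $a,b\ge1/2$. At any $s\in[1-1/N,1]$, the density of $\zeta$ is
$$\frac{t^as^{a-1}(1-ts)^{b-1}}{\mathrm B(a,b)}\ \ge\ \frac{t^a(1-t)^b}{2\,\mathrm B(a,b)}\ \ge\ \frac{\exp(-1/3)}2\sqrt{\frac{ab}{2\pi(a+b)}}\ \ge\ \frac1{15}.$$
The first inequality uses $s^{a-1}\ge s^{N/2}\ge1/2$. The second is Stirling's formula, whose logarithmic remainder at $x$ lies in $(0,1/(12x))$. The third uses $ab/(a+b)\ge1/4$.

Thus $\mathbb P(\mathcal E)\ge1/(15N)$, and the density of $T\eta$ with respect to $N(0,gI_k)$ is at most $15N$. Given $(\eta,T)$, the vector $G\eta$ has law $N(0,\zeta vI_\ell)$. Its divergence from $N(0,vI_\ell)$ is
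$$\frac\ell2(\zeta-1-\log\zeta)\le\frac{\ell}{2N^2}\le\frac14.$$
By the chain rule and convexity, the total divergence is at most $\log(15N)+1/4\le\log(20N)$. ∎

**Lemma C.3.** *Let $N=n+r$, $\Delta=J\log(20N)/r$ and $\delta>0$. There are two laws $\mathbb P_1$ and $\mathbb P_2$ for a pair $(W,y^{(0)})$, with $(Y,X,x^{(0)})$ a function of $W$, that have the following properties.*

*(a) Under $\mathbb P_1$, the law of $(Y,X,x^{(0)},y^{(0)})$ is within $\delta$ in total variation of a mixture over $\mathcal P(m,v)$.*

*(b) $\mathrm{KL}(\mathbb P_1\|\mathbb P_2)\le\Delta$.*

*(c) Under $\mathbb P_2$ and given $W$, the variable $y^{(0)}$ is normal with variance at least $1/z$. Here $z$ is a function of $W$ that has the law of $(K_N(v)^{-1})_{11}$ under a compatible process.*

*Proof.* Generate $N$ observations by (13) with $\mu_0=v_0$. Draw the $\eta_j$ independently as in Lemma C.2, with $\eta_j=0$ if $v_j=0$. Denote the responses by $y_1,\dots,y_N$.

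If the pairs $(G_j\eta_j,T_j\eta_j)$ in (14) had the Gaussian laws of Lemma C.2, the responses would be $N(0,K_N(v))$ given $Q$. By data processing, their actual conditional law given $Q$ has divergence at most $J\log(20N)$ from this Gaussian law. By the chain rule, there is an index $i\in\{n+1,\dots,N\}$ such that the actual conditional law of $y_i$ given $(Q,y_1,\dots,y_{i-1})$ has expected divergence at most $\Delta$ from its Gaussian counterpart. We use observations $1,\dots,n$ for training and observation $i$ as the future one.

The locally compact group $\mathcal G$ is solvable, hence amenable, and so it has Reiter's property (see Bondar and Milnes, 1981). That is, for each compact set and each tolerance, there is a probability measure $\pi$ on $\mathcal G$ whose left translates by elements of that set are within that tolerance of $\pi$ in total variation. The matrix $T$ of Lemma A.3 has a tight law on $\mathcal G$. We can therefore draw $U\sim\pi$, independently of everything else, in such a way that
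$$\mathbb E\,\|\mathcal L(TU\mid T)-\pi\|_{TV}\le\delta.$$
With the design $X_m=QTU$, the data follow a mixture over $\mathcal P(m,v)$. Conditioning on $(E,\eta,w)$ shows that replacing this design by $QU$, while keeping the responses, changes the joint law by at most $\delta$.

Let $W$ consist of $Q$, $U$, $y_1,\dots,y_{i-1}$ and the regressors outside $m$. Let $\mathbb P_1$ be the law of $(W,y_i)$, with design $QU$. This gives (a). Let $\mathbb P_2$ have the same law for $W$, and the Gaussian conditional law for $y_i$. Since $U$ and the outside regressors are independent of $Q$ and the responses, (b) holds. The Gaussian conditional variance is at least the variance of $y_i$ given all other responses, which is $1/(K_N(v)^{-1})_{ii}$. This gives (c). ∎

*Proof of Theorem 2.* Fix a predictor $\tilde y$ and numbers $\lambda,L>0$. Put
$$\psi=\min\{L,\ \lambda(y^{(0)}-\tilde y)^2/R_N\}.$$
Parts (a) and (b) of Lemma C.3 and the variational formula for relative entropy give
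$$\sup_{\mathcal P(m,v)}\mathbb E\psi\ \ge\ \mathbb E_1\psi-L\delta\ \ge\ -\log\mathbb E_2\exp(-\psi)-\Delta-L\delta.$$
By (c),
$$\mathbb E_2\exp(-\psi)\le\exp(-L)+\mathbb E\sqrt{\frac{R_Nz}{R_Nz+2\lambda}}\le\exp(-L)+(1+2\lambda)^{-1/2}.$$
The last step is Jensen's inequality with $\mathbb E[R_Nz]=1$. Letting $\delta\to0$ and then $L\to\infty$, we get
$$\sup_{\mathcal P(m,v)}\frac{\mathbb E(y^{(0)}-\tilde y)^2}{R_N}\ \ge\ \frac{\log(1+2\lambda)}{2\lambda}-\frac\Delta\lambda\ \ge\ 1-\lambda-\frac\Delta\lambda.$$
The choice $\lambda=\sqrt\Delta$ proves the lower bound in (6).

For the upper bound, compute $H=K_{n+1}(v)^{-1}$ from the enlarged design, and let
$$\tilde y=y^{(0)}-\frac{e'H\bar Y}{e'He}.$$
The variable $y^{(0)}$ cancels, so this is a predictor. On $\mathcal P(m,v)$ we have $K_{n+1}(\mu)\preceq H^{-1}$. By Lemma A.3, the risk of $\tilde y$ is
$$\mathbb E\,\frac{e'HK_{n+1}(\mu)He}{(e'He)^2}\le\mathbb E\,\frac1{e'He}.$$
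This completes (6).

For (7), scale so that $v_0=1$ and use Lemma A.2. In the lower bound, take $r=\lceil n^{2/3}(\log n)^{1/3}\rceil$. In the upper bound, with $z=e'He$, we have $\mathbb E[1/z]\le1/\mathbb Ez+C\operatorname{Var}z\le R_n+C/n$. ∎

## D Technical details for Section 3

*Proof of Proposition 4.* (i) The matrix $K$ has eigenvalue $\lambda_j$ on the range of $P_{B_j}-P_{A_j}$, and eigenvalue $\lambda_{J+1}$ on the residual space. This gives the formula for $R_n$. The total coefficient of $P_{B_l}$ in (2) is $\lambda_l-\lambda_{l+1}$. Furthermore,
$$\operatorname{tr}(M_{B_l}K^{-1})=\sum_{i>l}\frac{k_i}{\lambda_i},\qquad X^+_{B_l}K^{-1}Y=\sum_{j\le l}\frac{(X^+_{B_j}-X^+_{A_j})Y}{\lambda_j}.$$
The coefficient of $(X^+_{B_j}-X^+_{A_j})Y$ in (3) is therefore
$$\frac{R_n}{n\lambda_j}\sum_{l=j}^J(\lambda_l-\lambda_{l+1})\sum_{i>l}\frac{k_i}{\lambda_i}=\frac{R_n}n\sum_{i>j}k_i\Big(\frac1{\lambda_i}-\frac1{\lambda_j}\Big)=1-a_j.$$

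(ii) The $P_{m_j}$ are independent, orthogonally invariant projections, so they are asymptotically free (Collins and Śniady, 2006). Write $g_j=v_j/t_j$ for the limiting weights. The spectra are uniformly bounded, and the mean spectral distribution of $K-v_0I$ converges to the free convolution of the laws $(1-t_j)\delta_0+t_j\delta_{g_j}$. Thus $R_n\to R$, where $-1/R$ is the Cauchy transform of this convolution at $-v_0$.

Let $\kappa_j$ be the R-transform of the $j$th law at $-1/R$. Inverting the Cauchy transform of that law shows that $\kappa_j$ is the smaller root of
$$\kappa^2-(R+g_j)\kappa+v_jR=0.$$
R-transforms add under free convolution (Nica and Speicher, 2006). Hence $R=v_0+\sum_j\kappa_j$ for large $v_0$, which is (8). The radicands in (8) are positive, so both sides are real analytic in $v_0>0$, and the identity extends to all $v_0>0$.

For uniqueness, divide (8) by $R$. If $v_j>0$, then $\kappa_j/R$ is the root $s\in(0,t_j)$ of $Rs(1-s)=g_j(t_j-s)$, which decreases in $R$. So $v_0/R+\sum_j\kappa_j/R$ is strictly decreasing in $R$.

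(iii) Scale so that $v_0=1$. Let $K$ and $K_\to$ be the matrices (2) for the parallel order and the chain. Consider a process with independent blocks and profile $v$. It is compatible with both orders and has the same profile for both. The hat matrices of the chain are functions of $P_{m_1}$ and $P_{m_2}$. By Lemma A.3 and the tower property, $D=K-K_\to$ has mean zero given the hat matrices of the chain. The identity
$$K^{-1}=K_\to^{-1}-K_\to^{-1}DK_\to^{-1}+K_\to^{-1}DK^{-1}DK_\to^{-1}$$
therefore yields
$$\frac1{R_n(m^\parallel,v)}-\frac1{R_n(m^\to,v)}\ge\frac{\mathbb E\|D\|_F^2}{Cn}.$$
Since $K_\to$ commutes with $P_{m_1}$, we have $P_{m_1}DM_{m_1}=(v_2n/k_2)P_{m_1}P_{m_2}M_{m_1}$.

Work in a basis that diagonalizes $P_{m_1}$. The diagonal entries of $P_{m_2}$ are $\mathrm{Beta}(k_2/2,(n-k_2)/2)$. Idempotence then shows that each off-diagonal entry has second moment $k_2(n-k_2)/(n(n-1)(n+2))$. Hence
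$$\mathbb E\|D\|_F^2\ge v_2^2\,\frac{k_1(n-k_1)k_2(n-k_2)}{n(n-1)(n+2)}\ge\frac{v_2^2\,n}C.$$
Both risks are at least $1$, so the claim follows. ∎

## E Technical details for Sections 4 and 5

*Proof of Corollary 5.* Apply Theorem 1 with $\varepsilon/3$ to every candidate. If $\operatorname{Var}(y)/\sigma^2\le d$, also apply Theorem 3 with $\varepsilon/3$ to every compatible candidate; this is allowed because $\mu_0\ge\sigma^2$. Outside the union of the exceptional events, we have for every $m\in\mathcal M_n$
$$\exp(-\varepsilon/3)\rho^2(\hat m)\le\hat\rho^2(\hat m)\le\hat\rho^2(m)\le\exp(\varepsilon/3)\rho^2(m).$$
Where Theorem 3 applies, the last term is at most $\exp(2\varepsilon/3)R_n(m,\mu(m))$. All claims follow. ∎

*Proof of Corollary 6.* The conditional coverage probability is $2\Phi(q\hat\rho(\hat m)/\rho(\hat m))-1$. The derivative of $s\mapsto2\Phi(q\exp(s/2))$ is at most $\sup_tt\varphi(t)<1/4$. Now use Corollary 5. ∎

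*Proof of Theorem 7.* Scale so that $v_0=1$, and apply Lemma C.3 with $r=\lceil n^{2/3}(\log n)^{1/3}\rceil$. Define
$$\psi=\min\Big\{1,\frac{\varphi(q)|\mathcal S|}{\sqrt{R_n}}\Big\}+1\{y^{(0)}\notin\mathcal S\},\qquad \Psi(s)=\inf_{t\ge0}\{2\varphi(q)st+2\Phi(-t)\}.$$
We have $\Psi\le1$, $\Psi(1)=2q\varphi(q)+\alpha$ and $\Psi(s)\ge\min\{1,s\}\Psi(1)$.

Under $\mathbb P_2$ and given $W$, the set $\mathcal S$ misses $y^{(0)}$ with probability at least $2\Phi(-|\mathcal S|\sqrt z/2)$. Taking $t=|\mathcal S|\sqrt z/2$, we obtain
$$\mathbb E_2[\psi\mid W]\ge\Psi\big((R_nz)^{-1/2}\big)\ge\Psi(1)-|R_nz-1|.$$
The first inequality also holds when the minimum in $\psi$ equals $1$, because $\Psi\le1$.

Lemma A.2 gives $\mathbb E|R_nz-1|\le C(n^{-1/2}+r/n)$. Since $0\le\psi\le2$, Pinsker's inequality gives $|\mathbb E_1\psi-\mathbb E_2\psi|\le\sqrt{2\Delta}$. Using part (a) of Lemma C.3 and letting $\delta\to0$, we conclude that
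$$\frac{\varphi(q)}{\sqrt{R_n}}\sup_{\mathcal P(m,v)}\mathbb E|\mathcal S|+\alpha+\gamma\ \ge\ \sup_{\mathcal P(m,v)}\mathbb E\psi\ \ge\ 2q\varphi(q)+\alpha-C\Big(\frac{\log n}n\Big)^{1/3}.$$
Rearranging proves the theorem. ∎
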